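# Two weight matrices determine how deep a tree with hyperplanes must be to match a ReLU network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the depth at which optimal classification and regression trees with hyperplanes (OCT-Hs and ORT-Hs) come within $\varepsilon$ of a given ReLU network, under an arbitrary distribution on the unit ball. If the Frobenius norms of the weight matrices have product $R$, we prove that depth $O(R/\varepsilon)$ suffices, for any input dimension, widths and number of layers, and that this is optimal. The best earlier dimension-free bound known to us is $O(R^2/\varepsilon^2)$, for one hidden layer. More generally, if the $\ell$th weight matrix has Schatten $p_\ell$-norm at most one, the worst-case error at depth $K$ has order $K^{-1/p_1-\min(1/p_2,1/2)}$, up to a factor $\log^2K$ when $p_2>2$. The later layers have no effect on the rate. We also treat convolutional and recurrent networks.

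**Keywords:** Neural Networks, Optimal Classification and Regression Trees, Singular Values, Approximation Rates

## 1. Introduction

Decision trees are often fitted to the outputs of neural networks in order to explain them (Frosst and Hinton (2017)). Bertsimas, Mazumder and Sobiesk (2018) showed that with hyperplane splits this can be done exactly. A ReLU network with hidden layers of sizes $N_1,\ldots,N_L$ becomes a regression tree of depth $\sum_\ell N_\ell$, and $q-1$ more levels handle $q$ classes. A recurrent network run for $T^*$ steps becomes a tree of depth $T^*N_1$. Lee and Jaakkola (2020) give a related exact construction.

Two observations of Bertsimas et al. motivate our question. First, for the perceptron activation their tree has depth $N_1$, so the later layers cost nothing, whereas for ReLU every layer is paid for. Second, in their experiments trees far shallower than their theorems require matched the networks closely. We therefore ask: *if a small error is allowed, which layers of a ReLU network must the tree pay for, and how much?*

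The closest earlier result is due to Cattaneo, Chandak and Klusowski (2024). They show that a greedy oblique tree of depth $K$ has excess squared training error $O(1/K)$ relative to a sum of ridge functions of bounded total variation. For a ReLU network with one hidden layer, this gives root mean squared error $\varepsilon$ at depth $O(R^2/\varepsilon^2)$. The same depth results from subsampling the nodes (Barron (1993)) and then converting exactly. Bressan et al. (2024) classify the possible depth rates for a fixed concept, without relating them to weight norms. Li, Xu and Yan (2026) give rates for smooth targets in terms of the size of the cells of the tree.

In this paper, we show that the tree pays for the first two weight matrices, through their singular values.

### Contributions

1. We construct trees whose depth does not depend on the input dimension, the widths or the number of layers. Table 1 summarizes the constructions.
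2. We prove matching lower bounds, up to the factors shown in Table 1.
3. We exhibit a network with two hidden layers, $O(m\log m)$ nodes, unit spectral norms and margin $\Omega(1/\log^2m)$ on which trees of depth $m/8$ have accuracy at most $1/2+o(1)$. Under spectral norm bounds alone, the exact construction of Bertsimas et al. is therefore optimal up to a logarithm, even for beating random guessing.

| Given ReLU network | Assumption | Tree depth | Optimal up to | Sections |
|---|---|---|---|---|
| Regression, feedforward | Frobenius product $R$ | $O(R/\varepsilon)$ | a constant | 3.1, 6.1 |
| Regression, feedforward | Schatten $p_\ell$-norms at most 1 | $O(\varepsilon^{-1/\alpha})$, $\alpha=\frac1{p_1}+\min(\frac1{p_2},\frac12)$ | a constant if $p_2\le2$, otherwise logarithms | 3.1, 7 |
| Classification, feedforward | Frobenius product $R$, margin $\gamma$ | $O(R/\gamma)$ | logarithms | 3.2, 6.2 |
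| Regression, convolutional | Frobenius product $R$, pools of size $\kappa$ | $O(\kappa R/\varepsilon)$ | not studied | 4 |
| Regression, recurrent | bounded Frobenius norms, non-expansive | $O(T^*/\varepsilon)$ | a constant | 5, 6.1 |

*Table 1: Depth sufficient for root mean squared error $\varepsilon$ or, in classification, for a fixed small excess error.*

Our upper bounds approximate coarsely and then correct by sampling. This classical variance reduction principle also gives the improvement from $1/\varepsilon^2$ to $1/\varepsilon$ in trace estimation (Meyer et al. (2021)), and Gopalan et al. (2025) obtain a similar improvement in distributed estimation. Sampling columns by squared norm is from Drineas, Kannan and Mahoney (2006).

Our lower bounds condition a Gaussian on linear measurements, as in Traub, Wasilkowski and Woźniakowski (1988). The periodic densities in Section 6.2 were suggested by Bruna et al. (2021), and the use of a dense matrix between two coordinatewise operations by Aaronson and Ambainis (2015).

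Section 2 fixes the models. Sections 3, 4 and 5 treat feedforward, convolutional and recurrent networks. Section 6 proves the lower bounds, Section 7 derives the optimal rates, and Section 8 concludes.

## 2. Mathematical Formulation of the Networks and Trees

### 2.1 Matrices

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The singular values of $W$ are $s_1(W)\ge s_2(W)\ge\cdots$, padded with zeros. For $0<p\le\infty$, the Schatten (quasi-)norm $\|W\|_{S_p}$ is the $\ell_p$ norm of this sequence. Define

$$\rho_k(W)=\Big(\frac1k\sum_{j\le k}s_j(W)^2\Big)^{1/2}.$$

By the monotonicity of power means and of $\ell_p$ norms,

$$s_j(W)\le \|W\|_{S_p}\,j^{-1/p},\qquad \rho_k(W)\le\|W\|_{S_p}\,k^{-\min(1/p,1/2)}.\tag{1}$$

### 2.2 Neural Networks

Let $\phi(t)=\max(t,0)$, applied coordinatewise. A feedforward neural network (FNN) with $L\ge1$ hidden layers computes

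$$y_0=x,\qquad y_\ell=\phi(W_\ell y_{\ell-1}+b_\ell),\qquad f(x)=W_{L+1}y_L+b_{L+1}\in\mathbb R^q.$$

The biases are arbitrary. We put $R=\prod_\ell\|W_\ell\|_F$, and we ignore the trivial case $R=0$. Since $\phi$ is 1-Lipschitz,

$$f(x)=G\big(W_2\,\phi(W_1x+b_1)\big),\tag{2}$$

where $G$ has Lipschitz constant $\Lambda\le\prod_{\ell\ge3}\|W_\ell\|$.

In a convolutional neural network (CNN), a hidden layer may be followed by max pooling over disjoint sets of nodes. Here $W_\ell$ denotes the full matrix of the layer.

A recurrent neural network (RNN) reads $x=(x_1,\ldots,x_{T^*})$ and computes

$$y_0=0,\qquad y_t=\phi(W_gx_t+W_hy_{t-1}+b),\qquad f(x)=W_Oy_{T^*}+b_O.$$

We call it *non-expansive* if

$$\|W_h\phi(u+a)-W_h\phi(u+a')\|\le\|a-a'\|\quad\text{for all $u$ and all } a,a'\in\operatorname{range}(W_h).$$

This holds in particular when $\|W_h\|\le1$.

### 2.3 Trees with Hyperplanes

Each split of a tree tests an affine inequality in $x$. The leaves carry classes in a classification tree and affine functions in a regression tree. An OCT-H or ORT-H is a best tree of a given depth, so it does at least as well as any tree we construct. Our constructions use constant leaves, while our lower bounds allow affine leaves.

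The input has an arbitrary distribution $\mu$ on the ball $\|x\|\le1$. For an RNN this constrains the whole sequence. The error of a regression tree $\mathcal T$ is

$$\operatorname{err}(\mathcal T)=\big(\mathbb E_{x\sim\mu}\|\mathcal T(x)-f(x)\|^2\big)^{1/2}.$$

Training sets are included. However, any $n$ distinct points can be separated at depth $\lceil\log_2n\rceil$, so the case of interest is a population.

We build *randomized trees*, which use a random seed independent of $x$, and we bound the expected loss for each fixed $x$. Averaging over $\mu$ then shows that some seed gives an ordinary tree with the same bound.

## 3. Feedforward Neural Networks and Shallow Trees

### 3.1 Regression FNNs and ORT-Hs

**Theorem 1** *Let $f$ have the form (2), let $k\ge1$ be an integer, and let $\eta>0$ satisfy $\eta\ge s_{k+1}(W_1)$. For every $\mu$ there is a tree $\mathcal T$ with*

$$\operatorname{depth}(\mathcal T)\le10k+\sum_{j\le k}\log_2^+\frac{s_j(W_1)}{\eta},\qquad \operatorname{err}(\mathcal T)\le4\Lambda\,\eta\,\rho_k(W_2),$$

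*where $\log_2^+=\max(\log_2,0)$. In particular, every FNN is within error $4R/k$ of a tree of depth $11k$.*

The tree has two stages, and both use the following operation. To *scan* an affine function $t(x)$ with step $\delta$, test its sign and then compare it with successive multiples of $\delta$, moving away from zero. This finds an interval of length $\delta$ containing $t(x)$ with at most $2+|t(x)|/\delta$ splits.

The first stage is a tree version of the usual covering of an ellipsoid.

**Lemma 2** *Let $\eta>0$ and $\eta\ge s_{k+1}(W)$. There is a tree of depth at most $4k+\sum_{j\le k}\log_2^+(s_j(W)/\eta)$ that assigns to each $x$ in the unit ball a vector $\hat x$ with $\|W(x-\hat x)\|^2\le2\eta^2$. If $\eta=\|W\|_{S_p}k^{-1/p}$, the sum of logarithms is at most $1.5k/p$.*

**Proof** Let $c_j$ be the coordinates of $x$ in a basis of right singular vectors of $W$. Scan the first $k$ coordinates, or all of them if there are fewer, with step $k^{-1/2}$. This takes at most $2k+\sqrt k\sum_{j\le k}|c_j|\le3k$ splits.

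Next bisect the $j$th interval $\lceil\log_2^+(s_j/\eta)\rceil$ times. This gives $\hat c_j$ with $s_j|c_j-\hat c_j|\le\eta/\sqrt k$. Set $\hat c_j=0$ for $j>k$. Then $\|W(x-\hat x)\|^2\le\eta^2+s_{k+1}^2\le2\eta^2$. No point of the ball follows a path longer than the stated depth, so we cut such paths off.

Finally, by (1), the sum of logarithms is at most $p^{-1}\log_2(k^k/k!)\le1.5k/p$. ■

The second stage estimates the whole input to the next layer, without bias, by inspecting one random node.

**Lemma 3** *Let $z=z(x)$ be a vector of affine functions, let $\hat z$ be a constant vector, and put $e=z-\hat z$. For every matrix $A$ and every $\eta>0$, a randomized sequence of splits produces a vector $Y\in\operatorname{range}(A)$ with*

$$\mathbb EY=A\big(\phi(z)-\phi(\hat z)\big),\qquad \mathbb E\|Y\|^2\le2\|A\|_F^2\big(\|e\|^2+\eta^2\big).$$

*It uses at most $3+J$ splits, where $\mathbb EJ^2\le\|e\|^2/\eta^2$. Given $A$ and $\eta$, the variable $J$ depends only on $e$ and the seed.*

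**Proof** Assume $A\neq0$, and let $A_i$ be its columns. Draw $i$ with probability $\pi_i=\|A_i\|^2/\|A\|_F^2$. Scan $e_i$ with step $\delta_i=\eta\sqrt{\pi_i}$ to find an interval $[u,u+\delta_i)$ containing $z_i$. Draw $\xi$ uniformly from this interval and compare $z_i$ with $\xi$. Set

$$H=\phi(u)+\delta_i\,1\{0<\xi\le z_i\},\qquad Y=\frac{H-\phi(\hat z_i)}{\pi_i}\,A_i.$$

Given $i$, the mean of $H$ is $\phi(z_i)$, which proves the formula for $\mathbb EY$. Both $H$ and $\phi(z_i)$ lie in $[\phi(u),\phi(u)+\delta_i]$. Hence

$$\mathbb E\|Y\|^2\le\|A\|_F^2\sum_i(|e_i|+\delta_i)^2\le2\|A\|_F^2(\|e\|^2+\eta^2).$$

We may take $J=|e_i|/\delta_i$, and then $\mathbb EJ^2=\sum_{i:\pi_i>0}e_i^2/\eta^2$. ■

To control the depth, we use a consequence of Chebyshev's inequality. If $J_1,\ldots,J_n$ are independent and $\sum_i\mathbb EJ_i^2\le2n$, their sum has mean at most $\sqrt2\,n$ and variance at most $2n$. Therefore

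$$\mathbb P\Big(\sum_iJ_i>3n\Big)\le\frac{2}{(3-\sqrt2)^2n}<\frac1n.\tag{3}$$

**Proof of Theorem 1** Fix $x$ in the ball and write $\rho=\rho_k(W_2)$. Apply Lemma 2 to $W_1$, and put

$$z=W_1x+b_1,\qquad\hat z=W_1\hat x+b_1,\qquad\Delta=\phi(z)-\phi(\hat z).$$

The vector $\hat z$ is known at the current node, and $\|\Delta\|^2\le\|z-\hat z\|^2\le2\eta^2$.

Let $A$ be the truncation of $W_2$ to its $k$ largest singular values. Then $\|A\|_F^2=k\rho^2$ and $\|W_2-A\|\le\rho$. Let $\bar Y$ be the average of $k$ independent runs of Lemma 3. Adding variance and squared bias gives

$$\mathbb E\|\bar Y-W_2\Delta\|^2\le\frac{2k\rho^2\cdot3\eta^2}{k}+2\rho^2\eta^2=8\rho^2\eta^2.$$

If the runs have not finished after $6k$ splits, we stop and replace $\bar Y$ by zero. By (3), this has probability at most $1/k$. The squared error is then $\|W_2\Delta\|^2\le2k\rho^2\eta^2$. With this modification, the mean squared error is at most $10\rho^2\eta^2$.

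The leaf outputs $G(W_2\phi(\hat z)+\bar Y)$. Since $f(x)=G(W_2\phi(\hat z)+W_2\Delta)$, we obtain

$$\mathbb E\|\mathcal T(x)-f(x)\|^2\le10\Lambda^2\eta^2\rho^2\quad\text{for every $x$ in the ball}.\tag{4}$$

Fixing the seed proves the first claim. For the second, take $\eta=\|W_1\|_F/\sqrt k$ and use (1) and the last statement of Lemma 2. ■

We remark that

1. The splits depend only on $W_1$, $b_1$, $W_2$ and the seed. For a given seed, the later layers affect only the leaf values.
2. The function $G$ may be any Lipschitz map.

### 3.2 Classification FNNs and OCT-Hs

The margin of a point $x$ of class $o$ is $f_o(x)-\max_{i\ne o}f_i(x)$.

**Corollary 4** *Let $\gamma>0$ and $0<\delta<1$. For every FNN and every distribution of $(x,o)$ with $\|x\|\le1$, some tree of depth at most $11\lceil16R/\gamma\rceil\lceil2\log_2(1/\delta)\rceil$ misclassifies with probability at most $\mathbb P(\text{margin}<\gamma)+\delta$.*

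**Proof** Take $k=\lceil16R/\gamma\rceil$, and predict the index of the largest coordinate of $\mathcal T(x)$. At a point of margin at least $\gamma$, a mistake requires $\|\mathcal T(x)-f(x)\|\ge\gamma/\sqrt2$. By (4), this has probability at most $1/8$.

Stack $t=\lceil2\log_2(1/\delta)\rceil$ independent copies and take a plurality vote. The probability of a mistake is then at most $2^t8^{-t/2}\le\delta$. Now fix the seed. ■

The depth does not depend on the number of classes.

## 4. Convolutional Neural Networks and Shallow Trees

**Theorem 5** *Theorem 1 holds for a CNN whose first layer is pooled over sets of size $\kappa$, with the depth increased by $(\kappa-1)k$.*

**Proof** Max pooling over disjoint sets is 1-Lipschitz, so the later pooling layers can be absorbed into $G$. Let $S_i$ be the pools of the first layer, and put $\bar z_i=\max_{j\in S_i}z_j$. The pooled output is $\phi(\bar z)$. Replacing $x$ by $\hat x$ changes $\bar z$ by at most $\|z-\hat z\|$.

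Repeat the proof of Theorem 1 with $\bar z$ in place of $z$. Each run of Lemma 3 inspects a single coordinate $i$. After drawing $i$, we find the maximizer in $S_i$ by $\kappa-1$ successive comparisons, as in Theorem 4 of Bertsimas et al. (2018). At the resulting node $\bar z_i$ is affine, and the run continues unchanged. ■

## 5. Recurrent Neural Networks and Shallow Trees

An RNN carries each error forward to the next time step. Because Lemma 3 is unbiased, only the variances accumulate.

**Theorem 6** *For every non-expansive RNN, every $\mu$ and every integer $k\ge1$, some tree of depth at most $11kT^*$ has error at most*

$$\frac{3\,\|W_g\|_F\,\|W_O\|_F\,(1+\|W_h\|_F)}{k}.$$

**Proof** Assume $W_g\ne0$. Write $T=T^*$, $M=\|W_h\|_F$ and $\eta=\|W_g\|_F/\sqrt k$. Put $u_t=W_gx_t+b$ and $a_t=W_hy_t$, so that $a_t=W_h\phi(u_t+a_{t-1})$.

Apply Lemma 2, with $kT$ in place of $k$ and $p=2$, to the block diagonal matrix with $T$ blocks $W_g$. After at most $5kT$ splits we know vectors $\hat u_t=W_g\hat x_t+b$ whose errors $e_t=u_t-\hat u_t$ satisfy $\sum_t\|e_t\|^2\le2\eta^2$.

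Let $A_t=W_h$ for $t<T$, and let $A_T=W_O$. Starting from $\tilde a_0=0$, define

$$\tilde a_t=A_t\,\phi(\hat u_t+\tilde a_{t-1})+\bar Y_t.$$

Here $\bar Y_t$ is the average of $k$ fresh runs of Lemma 3 with matrix $A_t$, scale $\eta/\sqrt T$, $z=u_t+\tilde a_{t-1}$ and $\hat z=\hat u_t+\tilde a_{t-1}$. This is allowed because $\tilde a_{t-1}$ is constant at the current node.

Given the past, $\tilde a_t$ has mean $A_t\phi(u_t+\tilde a_{t-1})$ and total variance at most

$$v_t=\frac2k\|A_t\|_F^2\Big(\|e_t\|^2+\frac{\eta^2}T\Big).$$

For $t<T$ we have $\tilde a_t\in\operatorname{range}(W_h)$, so non-expansiveness gives

$$\mathbb E\|\tilde a_t-a_t\|^2\le\mathbb E\|\tilde a_{t-1}-a_{t-1}\|^2+v_t.$$

Summing, $\mathbb E\|\tilde a_{T-1}-a_{T-1}\|^2\le6M^2\eta^2/k$. Hence the output $\tilde a_T+b_O$ has mean squared error at most $6\|W_O\|_F^2(1+M^2)\eta^2/k$.

It remains to bound the depth. The differences $z-\hat z=e_t$ do not depend on the seed. The $kT$ variables $J$ are therefore independent, and their second moments sum to at most $2kT$. By (3), the runs exceed $6kT$ splits with probability at most $1/(kT)$.

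In that case we stop and output $f(\hat x)$. By non-expansiveness and the triangle inequality, the squared error is then at most

$$\|W_O\|^2\Big(M\sum_{t<T}\|e_t\|+\|e_T\|\Big)^2\le2T\|W_O\|_F^2(1+M^2)\eta^2.$$

The total mean squared error is at most $8\|W_O\|_F^2(1+M^2)\eta^2/k$. Fixing the seed completes the proof. ■

## 6. Neural Networks That Require Deep Trees

In this section, $g$ is a standard Gaussian vector and $P_V$ is the orthogonal projection onto a subspace $V$. We use three standard facts.

- **(G1)** If $F$ is $\lambda$-Lipschitz, then $\mathbb P(F(g)>\mathbb EF(g)+t)\le e^{-t^2/(2\lambda^2)}$. In particular, $\mathbb P(\|g\|>2\sqrt n)\le e^{-n/2}$ in $\mathbb R^n$.
- **(G2)** An $r\times m$ matrix with independent $N(0,1/m)$ entries has spectral norm above $1+\sqrt{r/m}+t$ with probability at most $e^{-mt^2/2}$ (Davidson and Szarek (2001)).
- **(G3)** If a symmetric matrix $D$ has eigenvalues $\lambda_j$, then $|\mathbb Ee^{\mathrm i(g^TDg+a^Tg)}|\le\prod_j(1+4\lambda_j^2)^{-1/4}$ for every real vector $a$. This follows by diagonalizing $D$ and evaluating the one-dimensional integrals.

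Both lower bounds rest on one observation. If $V$ is spanned by the normals of the splits on the path to a leaf, then whether $g$ reaches that leaf depends only on $P_Vg$. For a scalar affine leaf we add its slope to $V$, and the prediction then also depends only on $P_Vg$.

### 6.1 One Hidden Layer and Recurrent Networks

**Theorem 7** *There is an absolute constant $n_0$ such that the following holds for $n\ge\max(n_0,2K+2)$, with a suitable distribution on the unit ball of $\mathbb R^n$.*

*(a) Some FNN with one hidden layer, a scalar output and $\|W_1\|=\|W_2\|=1$ forces error at least $1/(32\sqrt n)$ on every tree of depth $K$.*

*(b) If $n=mT^*$, some non-expansive RNN with all Frobenius norms at most $\sqrt2$ forces error at least $1/(32m)$ on every tree of depth $K$.*

**Proof** Let $x=g/(2\sqrt n)$, conditioned on $\|x\|\le1$. We first show that every tree of depth $K$ approximates $\|x\|_1$ with error at least $1/16$.

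Put $F=\sqrt{2\pi}\,\|g\|_1=2\sqrt{2\pi n}\,\|x\|_1$. From $\operatorname{Var}|g_1|=1-2/\pi$ and $\operatorname{Cov}(|g_1|,g_1^2)=\sqrt{2/\pi}$ we get

$$\operatorname{Var}\big(\sqrt{2\pi}\,|g_1|-g_1^2\big)=2\pi-6<\tfrac13.$$

Thus, before conditioning, $F=\|g\|^2+\beta+Z$ with $\beta$ constant and $\mathbb EZ^2\le n/3$.

Let $\hat F$ be the tree's prediction of $F$, clipped to $[0,6n]$. Clipping does not increase the error when $\|g\|\le2\sqrt n$. At a leaf with subspace $V$, the variable $\|g\|^2-\|P_Vg\|^2$ is independent of $P_Vg$. It is chi-squared with at least $n/2$ degrees of freedom, so its variance is at least $n$.

Summing over the leaves gives $\mathbb E(\|g\|^2+\beta-\hat F)^2\ge n$. By the triangle inequality,

$$\big(\mathbb E(F-\hat F)^2\big)^{1/2}\ge(1-1/\sqrt3)\sqrt n.$$

By Cauchy–Schwarz and (G1), the event $\|g\|>2\sqrt n$ contributes $O(n^2e^{-n/4})$ to the expectation. For large $n$, the conditional error is therefore at least $\sqrt n/3$. Dividing by $2\sqrt{2\pi n}$ gives the bound $1/16$.

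For (a), let $W_1$ stack $I/\sqrt2$ and $-I/\sqrt2$, and let every entry of $W_2$ be $1/\sqrt{2n}$. With zero biases, the output is $\|x\|_1/(2\sqrt n)$.

For (b), use $2m$ nodes computing $\phi(\pm x_{t,j})/\sqrt{2m}$, and a node $0$ that receives no input from $x_t$. Let $w$ have entry $1$ at node $0$ and entry $1/\sqrt{2m}$ elsewhere. Let $W_O=w^T$, and let $W_h$ have row $w^T$ at node $0$ and zero rows elsewhere. The range of $W_h$ is the coordinate axis of node $0$, so the network is non-expansive. Moreover, $w^Ty_t=w^Ty_{t-1}+\|x_t\|_1/(2m)$, so the output is $\|x\|_1/(2m)$. ■

Dividing $W_1$ by $\sqrt n$ in (a) gives $R=1$ and error $\Omega(1/K)$. For $K\ge T^*$, part (b) gives error $\Omega(T^*/K)$. The Frobenius bounds in Theorems 1 and 6 are thus optimal up to constants.

### 6.2 Two Hidden Layers

Here the classes are $o=\pm1$, and the network predicts the sign of a scalar output.

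**Theorem 8** *There are absolute constants $c,C,r_0>0$ with the following property. For all integers $r\ge r_0$ and $m\ge200r$, there are an FNN $f$ on $\mathbb R^m$ with two hidden layers and a distribution of $(x,o)$ with $\|x\|\le1$ such that:*

1. *all three weight matrices have spectral norm one, and $W_2$ has rank at most $r$;*
2. *$o\,f(x)\ge c\sqrt{r/m}\,/\log^2m$ almost surely;*
3. *every tree of depth at most $m/8$ misclassifies with probability at least $1/2-C/r$.*

*If $r=\lfloor m/200\rfloor$, the network has $O(m\log m)$ nodes.*

**Proof** The network will square the coordinates of $g$, mix the squares by a matrix $U$, and average the cosines of the resulting phases. We show that these phases remain nearly uniform after any $m/8$ linear measurements. Throughout, $r_0$ is large, and

$$\omega=8\sqrt{\log m},\qquad B=2\sqrt{\log m}.$$

*Step 1: The mixing matrix.* Let $\mathcal V=\{-3,\ldots,3\}^r\setminus\{0\}$. We claim that some $r\times m$ matrix $U$ with $\|U\|\le2$ has the following property: for every $v\in\mathcal V$, at least $m/2$ entries of $U^Tv$ have absolute value at least $\|v\|/(2\sqrt m)$.

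Take independent $N(0,1/m)$ entries. For fixed $v$, the entries of $U^Tv$ are independent, and each is large enough with probability greater than $0.6$. By Hoeffding's inequality, $v$ fails with probability at most $e^{-m/50}$. Since $7^re^{-m/50}\le e^{-m/100}$, a union bound and (G2) prove the claim.

*Step 2: The network.* We use piecewise linear interpolants at equally spaced knots, extended as constants outside their intervals.

- Let $h$ interpolate $t^2$ on $[-B,B]$ with error at most $\sqrt{r/m}/(40\omega)$.
- Let $\psi$ interpolate $\cos(\omega t)$ on $[-120B,120B]$ with error at most $1/20$.

When $r=\lfloor m/200\rfloor$, $O(\log m)$ knots suffice for each. With $g=2\sqrt m\,x$ and $\bar h$ the mean of $h$ under $N(0,1)$, define

$$Y(g)=U\big(h(g)-\bar h\mathbf 1\big),\qquad \tilde f(x)=\frac1r\sum_{i=1}^r\psi(Y_i(g)).$$

Each interpolant equals a constant plus $\sum_lc_l\phi(t-t_l)$, where $S=\sum_l|c_l|$ is the total variation of its slope. Applied coordinatewise to a vector $z$, it equals a constant plus $A'\phi(Az+b)$. Here $A$ is the column of blocks $\sqrt{|c_l|}\,I$, and $A'$ is the row of blocks $\operatorname{sign}(c_l)\sqrt{|c_l|}\,I$. Both have spectral norm $\sqrt S$. For our two interpolants,

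$$S_h\le8B,\qquad S_\psi\le2\omega+240B\omega^2.$$

Thus $\tilde f$ is an FNN with weight matrices $2\sqrt m\,A_h$, $A_\psi UA_h'$ and $r^{-1}\mathbf 1^TA'_\psi$. The second has rank at most $r$. The product of their spectral norms is at most

$$4S_hS_\psi\sqrt{m/r}=O\big(\sqrt{m/r}\,\log^2m\big).$$

Let $f$ be $\tilde f$ divided by this product of spectral norms. By the positive homogeneity of $\phi$, it satisfies property 1. For property 2 it suffices to arrange that $o\tilde f(x)\ge1/8$.

*Step 3: The phases are nearly uniform.* Put $\Theta(g)=\omega U(g^2-\bar h\mathbf 1)$, with the square taken coordinatewise. Let $Q\ge0$ be a trigonometric polynomial in $r$ variables, of degree at most three in each, with mean $\bar Q$ over $[0,2\pi]^r$. We claim that, for every subspace $V$ of dimension at most $m/8$,

$$\Big|\mathbb E\big[Q(\Theta(g))\,\big|\,P_Vg\big]-\bar Q\Big|\le\frac{\bar Q}m.\tag{5}$$

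Fix $v\in\mathcal V$ with $s$ nonzero entries. Up to an additive constant, $v^T\Theta(g)=g^TDg$, where $D=\omega\operatorname{diag}(U^Tv)$. Given $P_Vg$, this is a quadratic polynomial in a standard Gaussian vector, with quadratic part $PDP$, where $P=I-P_V$.

The matrix $D-PDP$ has rank at most $2\dim V\le m/4$. By Step 1 and Weyl's inequality, $PDP$ has at least $m/4$ singular values of size at least $\omega\sqrt s/(2\sqrt m)$. Hence (G3) gives

$$\Big|\mathbb E\big[e^{\mathrm iv^T\Theta}\,\big|\,P_Vg\big]\Big|\le\Big(1+\frac{\omega^2s}m\Big)^{-m/16}\le\max\big(m^{-2s},\,2^{-m/16}\big).$$

The last inequality uses $\log(1+y)\ge y/2$ for $0\le y\le1$.

At most $(6r)^s$ vectors in $\mathcal V$ have $s$ nonzero entries. The sum of these bounds over $\mathcal V$ is therefore at most

$$\sum_{s\ge1}\Big(\frac{6r}{m^2}\Big)^s+7^r2^{-m/16}\le\frac1m.$$

Since $Q\ge0$, each of its Fourier coefficients has modulus at most $\bar Q$. This proves (5).

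*Step 4: The two classes.* Let $Q_o(\theta)=\prod_{i=1}^r(1+o\cos\theta_i)$, which has mean one. Define a finite measure $\nu$ on pairs $(g,o)$ by

$$\nu(E\times\{o\})=\tfrac12\,\mathbb E\big[1_E(g)\,Q_o(\Theta(g))\big].$$

By (5), its total mass is at most $1+1/m$. If $E$ is a leaf of a tree of depth at most $m/8$, then (5) gives

$$\nu(E\times\{o\})\ge\tfrac12(1-1/m)\,\mathbb P(g\in E)\quad\text{for both values of }o.$$

Whatever classes the leaves carry, the misclassified pairs have mass at least $\frac12(1-1/m)$.

*Step 5: Removing exceptional points.* Let $F=r^{-1}\sum_i\cos\Theta_i$. We show that each of the following conditions fails on a set of $\nu$-mass $O(1/r)$:

$$\|g\|\le2\sqrt m,\qquad\|g\|_\infty\le B,\qquad\|Y(g)\|\le12B\sqrt r,\qquad|F-o/2|\le\tfrac14.\tag{6}$$

For the first condition, use $Q_o\le2^r$ and (G1). The mass is at most $2^re^{-m/2}$.

For the second, apply (5) to each coordinate axis. The mass is at most $2m\cdot2e^{-B^2/2}=4/m$.

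For the third, note that $h$ is $2B$-Lipschitz. Under the Gaussian law, $\mathbb E\|Y\|^2=\operatorname{Var}(h(g_1))\|U\|_F^2\le16B^2r$, and $\|Y\|$ is $4B$-Lipschitz. By (G1), the mass is at most $2^re^{-2r}$.

For the fourth, consider the density $Q_o$ relative to the uniform law on $[0,2\pi]^r$. Under it the variables $\cos\theta_i$ are independent, with mean $o/2$ and variance $1/4$. Apply (5) to

$$Q(\theta)=Q_o(\theta)\Big(\frac1r\sum_i\cos\theta_i-\frac o2\Big)^2,$$

which has mean $1/(4r)$. Markov's inequality bounds the mass by $8/r$.

Our distribution is $\nu$ restricted to (6) and normalized, with $x=g/(2\sqrt m)$. Then $\|x\|\le1$, and property 3 follows from Step 4.

*Step 6: The margin.* Under (6), the accuracy of $h$ gives

$$\|\omega Y-\Theta\|\le2\omega\sqrt m\cdot\frac{\sqrt{r/m}}{40\omega}=\frac{\sqrt r}{20}.$$

Hence $r^{-1}\sum_i|\omega Y_i-\Theta_i|\le1/20$. Moreover, at most $r/100$ coordinates of $Y$ lie outside $[-120B,120B]$. Since $|\psi|\le1$,

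$$|\tilde f-F|\le\frac1{20}+\frac1{20}+\frac2{100}<\frac18.$$

Finally, $oF\ge1/4$ by (6), so $o\tilde f\ge1/8$. ■

With $r=\lfloor m/200\rfloor$, this network has $R\le m$ and margin $\gamma=\Omega(1/\log^2m)$. The dependence on $R/\gamma$ in Corollary 4 is therefore optimal up to a factor $\log^2(R/\gamma)$.

## 7. Optimal Rates

We now combine the upper and lower bounds. For a class of FNNs, let $E(K)$ be the error of the best tree of depth $K$, in the worst case over the class and over $\mu$. The input dimension and the widths are unrestricted.

**Theorem 9** *Let $L\ge2$ and $K\ge2$.*

*(a) Let $p_1,\ldots,p_{L+1}\in(0,\infty]$, and consider the FNNs with $\|W_\ell\|_{S_{p_\ell}}\le1$ for all $\ell$. With $\alpha=1/p_1+\min(1/p_2,1/2)$,*

$$\frac{c\,K^{-\alpha}}{\log^2K}\le E(K)\le C\,K^{-\alpha},$$

*where $c,C>0$ depend only on $p_1$ and $p_2$. If $p_2\le2$, the logarithm can be omitted, and $L=1$ is also allowed.*

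*(b) Let $(\sigma_j)$ and $(\tau_j)$ be positive non-increasing sequences, and put $\bar\tau_K=(K^{-1}\sum_{j\le K}\tau_j^2)^{1/2}$. Consider the FNNs with $s_j(W_1)\le\sigma_j$, $s_j(W_2)\le\tau_j$ and $\|W_\ell\|\le1$ for $\ell\ge3$. For absolute constants $c>0$ and $C_0\in\mathbb N$,*

$$E\Big(\Big\lceil10K+K\log_2\frac{\sigma_1}{\sigma_K}\Big\rceil\Big)\le4\,\sigma_K\,\bar\tau_K,\qquad E(K)\ge\frac{c\,\sigma_{C_0K}\,\bar\tau_K}{\log^{5/2}K}.$$

*The lower bounds hold even if every weight matrix after the second has rank one.*

**Proof** The upper bounds follow from Theorem 1 with $\Lambda\le1$. In (b), take $k=K$ and $\eta=\sigma_K$. In (a), take $k=\lfloor K/(10+1.5/p_1)\rfloor$ and $\eta=k^{-1/p_1}$, and use (1). If $k=0$, the constant $f(0)$ has error at most one.

For the lower bounds, enlarge $r_0$ so that the misclassification probability in Theorem 8 is at least $1/4$. Let $m=C_0K$, where $C_0\ge\max(200r_0,n_0)$.

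We modify the networks of Section 6 in two ways. First, a bounded scalar output can be passed through further hidden layers with one node each, by adding a large bias and removing it at the end. This gives exactly $L$ hidden layers, and every matrix after the second has rank one and norm one. Second, multiplying $W_1$ by $\sigma$ and $W_2$ by $\tau$, with the biases rescaled accordingly, multiplies the output by $\sigma\tau$.

We claim that for every $1\le r\le m/200$ there is such a network with

$$\|W_1\|=\sigma,\quad\operatorname{rank}W_1\le m,\quad\|W_2\|=\tau,\quad\operatorname{rank}W_2\le r,$$

on which every tree of depth $K$ has

$$\operatorname{err}(\mathcal T)\ge\frac{c\,\sigma\tau\sqrt{r/m}}{\log^2m}.\tag{7}$$

For $r<r_0$, this follows from Theorem 7(a), without the logarithm. For $r\ge r_0$, use Theorem 8. The sign of a regression tree is a classification tree of depth at most $K+1\le m/8$. It is wrong with probability at least $1/4$, and at each such point the regression error is at least the margin. This proves (7).

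For (a), take $\sigma=m^{-1/p_1}$ and $\tau=r^{-1/p_2}$. Choose $r=1$ if $p_2\le2$, and $r=\lfloor m/200\rfloor$ otherwise.

For (b), let $r\le K$ maximize $r\tau_r^2$. Then $K\bar\tau_K^2\le r\tau_r^2\sum_{j\le K}1/j\le r\tau_r^2(1+\log K)$. Apply (7) with $\sigma=\sigma_m$ and $\tau=\tau_r$. ■

For example, suppose that all spectral norms are at most one. A Frobenius bound on just one of the first two matrices gives error $K^{-1/2}$, up to logarithms. A Frobenius bound on both gives error $K^{-1}$. A Frobenius bound on all the other matrices gives no polynomial decay at all.

## 8. Conclusion

We showed that the worst-case depth at which a tree with hyperplanes approximates a ReLU network is governed by the singular values of the first two weight matrices. The remaining layers enter only through a Lipschitz constant. Under Frobenius bounds the optimal depth has order $R/\varepsilon$, and for non-expansive recurrent networks it has order $T^*/\varepsilon$.

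Logarithmic gaps remain when $p_2>2$, for general singular value sequences, and in classification. Our results concern depth, that is, the number of tests behind one prediction, and the trees may have exponentially many leaves. We do not know whether the greedy trees studied by Cattaneo et al. (2024) attain the same rates.
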